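\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{question}{Question}

\title{A short proof that maximizing utility against a best-response learner is NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that knows which learning algorithm its opponent runs can predict all of the opponent's moves, and may still be unable to compute how best to exploit them. Assos, Dagan and Daskalakis proved this for a learner that best-responds to the history of a repeated two-player game: maximizing the utility of the other player, the optimizer, is NP-hard and has no FPTAS unless P=NP. We give a short proof of their theorem. From a graph $G=(V,E)$ we build a game with utilities in $\{0,1\}$ in which the learner simply walks down a list, and the optimal utility over $T$ rounds is exactly $\min\{T,|E|+\alpha(G)\}$, where $\alpha(G)$ is the independence number. The only outside fact in the proof is that Independent Set is NP-hard. The game is constant-sum, and the argument also applies to mixed strategies.
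\end{abstract}

\section{Introduction}

When one player in a repeated game follows a known learning algorithm, the other player faces a planning problem. Each of its actions earns a reward now, and also changes what the learner will do later. Against learners that favor the actions which did well in the past, planning can earn much more than any fixed strategy \citep{BMSW18,DSS19}, so one would like to compute the best plan.

\paragraph{Setting.}
An \emph{optimizer} with actions $\mathcal{A}=\{a_1,\dots,a_n\}$ and a \emph{learner} with actions $\mathcal{B}=\{b_1,\dots,b_m\}$ play for $T$ rounds. In round $t$ they choose $x(t)\in\mathcal{A}$ and $y(t)\in\mathcal{B}$, and receive $A[x(t),y(t)]$ and $B[x(t),y(t)]$, respectively. The optimizer knows both matrices and the learner's algorithm. It plays pure actions, except in Section~\ref{sec:ext}.

\paragraph{The hardness theorem.}
\citet{ADD24} gave a positive and a negative result on such interactions. The positive one, for zero-sum games against the continuous-time Replicator Dynamics, follows from a direct integration, and we do not revisit it. The negative one says that planning against the Best-Response algorithm is NP-hard. Its proof tunes the learner's utilities so that its accumulated rewards record both the position of a walk in a graph and the vertices already visited, and most of the work goes into verifying this record. This leads us to ask:

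\begin{question}
Can the hardness be proved with a game in which the learner's behavior is evident, whatever the optimizer does?
\end{question}

We answer this question in Section~\ref{sec:lb}.

\subsection{Preliminaries}

\begin{definition}[Historical rewards]
The historical reward of $b\in\mathcal{B}$ at the start of round $t$ is
\[
h_b(t)=\sum_{s=1}^{t-1}B[x(s),b].
\]
\end{definition}

\begin{definition}[Independence number]
A set of vertices of a simple undirected graph $G$ is independent if every edge has an endpoint outside it. The largest size of such a set is denoted by $\alpha(G)$.
\end{definition}

\subsection{The algorithm of the learner}

The algorithm, including its tie-breaking rule, is the one in \citet{ADD24}. It is also known as Fictitious Play or Follow the Leader.

\begin{definition}[Best Response]\label{def:br}
In round $t$, the learner plays the first action in the list $b_1,\dots,b_m$ that maximizes $h_b(t)$. We write $R^*$ for the largest total reward $\sum_{t=1}^T A[x(t),y(t)]$ that the optimizer can collect against this learner.
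\end{definition}

\subsection{Our results}

Our main contribution is a new proof of the following theorem of \citet{ADD24}.

\begin{theorem}[informal]\label{thm:informal}
Given a game with utilities in $[0,1]$, it is NP-hard to tell whether $R^*=T$ or $R^*\le T-1$. Hence, unless $\mathrm{P}=\mathrm{NP}$, a sequence with reward at least $(1-\epsilon)R^*$ cannot be found in time polynomial in $n,m,T$ and $1/\epsilon$.
\end{theorem}

The formal version is Theorem~\ref{thm:main}. The idea is to give the learner one action that earns the maximum reward in every round. Any action that loses even once then stays behind forever. The values of the historical rewards become irrelevant, and all that matters is which actions have lost so far.

The hard games have $0/1$ utilities that add up to $1$. Subtracting $1$ from every entry of $B$ does not affect the learner, so they are equivalent to zero-sum games. In Section~\ref{sec:ext}, which the main proof does not use, we observe that duplicating some actions raises the additive gap from $1$ to $(1-\epsilon)T$.

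\subsection{Related Work}

\paragraph{The original proof.}
\citet{ADD24} reduce from Hamiltonian Cycle. Before rescaling, their learner's utilities take the five values $-4,-0.1,0,0.85,1$. Each direction of the reduction is an induction that tracks the whole vector of historical rewards, and the converse direction treats the first two and the last two rounds separately. We keep two of their ideas: paying the optimizer for matching the learner's current action, and including a learner action against which nothing can be earned. We need no tuned constants, no induction on the reward vector and no special rounds.

\paragraph{Later lower bounds.}
\citet{ADR25} prove an additive gap of $\Omega(T)$ against Multiplicative Weights, starting from $(1,2)$-TSP. \citet{SV26} obtain such a gap in general-sum games for a broad class of mean-based learners, which includes Best Response, and they allow mixed strategies. The use of independent sets for this problem appears in their work. Their reduction starts from a PCP-based gap problem, uses setup, activation and harvesting actions together with two families of alarm actions, and extracts an independent set at each of a geometric sequence of scales. It covers many learners that ours does not.

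\citet[Theorem 8]{ABCD26} prove hardness against Best Response already in zero-sum games, for every constant factor and every additive error $T^c$ with $c<1$. Their statement does not specify $0/1$ utilities or a target reward of $T$. We compare with that statement only, and have not consulted the appendix that proves it. Finally, \citet{Ove26} proves hardness against the Replicator Dynamics in rank-one games.

\paragraph{Lower bounds for online learners.}
Making the current leader lose, one action after another, is the textbook way to show that deterministic learners can have large regret; see, e.g., \citet{BM07}. Our optimizer is this adversary, restricted so that eliminating certain actions forces it to use up others.

\section{A computational lower bound for optimizing against Best Response}\label{sec:lb}

\subsection{The reduction}

We begin with the decision problem of \citet{ADD24} and the problem that we reduce from.

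\begin{problem}[Optimal Control Discrete Pure (OCDP)]
Given $n,m,k,T\in\mathbb{N}$, $A\in\{0,1\}^{n\times m}$ and $B\in[0,1]^{n\times m}$, decide whether $R^*\ge k$.
\end{problem}

\begin{problem}[Independent Set]
Given a graph $G=(V,E)$ and an integer $1\le r\le|V|$, decide whether $\alpha(G)\ge r$.
\end{problem}

This is Karp's Clique problem on the complement graph.

\begin{theorem}[\citealp{Kar72}]
Independent Set is NP-complete.
\end{theorem}

We can now state and prove the main theorem.

\begin{theorem}\label{thm:main}
OCDP is NP-hard: unless $\mathrm{P}=\mathrm{NP}$, no algorithm with running time polynomial in $n,m$ and $k$ distinguishes $R^*\ge k$ from $R^*\le k-1$. This holds even if $k=T$ and $B[a,b]=1-A[a,b]$ for all $a,b$.
\end{theorem}

\begin{proof}
Let $G=(V,E)$ and $r$ be an instance of Independent Set. The learner's list of actions consists of the edges, then the vertices, then one more action $z$. The optimizer's actions are sets of learner actions: a pair $\{e,v\}$ for each edge $e$ and each endpoint $v$ of $e$, and a singleton $\{v\}$ for each vertex $v$. Set
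\[
A[S,b]=\begin{cases}1,&\text{if } b\in S,\\ 0,&\text{otherwise,}\end{cases}
\qquad B[S,b]=1-A[S,b],\qquad k=T=|E|+r.
\]
Say that playing $S$ \emph{marks} the elements of $S$, permanently. At the start of round $t$, unmarked actions have historical reward $t-1$ and marked actions have less. Since $z$ is never marked, \emph{the learner always plays its first unmarked action}. The optimizer earns $1$ if it marks that action in the same round, and $0$ otherwise. We claim that
\begin{equation}\label{eq:value}
R^*=\min\{T,\ |E|+\alpha(G)\}.
\end{equation}
\begin{enumerate}
\item \textbf{Upper bound.} Clearly $R^*\le T$. Each learner action pays the optimizer at most once, since it is then marked, and $z$ never pays. The learner moves past the edges only when all of them are marked. At that moment every edge has a marked endpoint, so the unmarked vertices form an independent set. Hence at most $|E|$ edges and $\alpha(G)$ vertices ever pay.

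\item \textbf{Lower bound.} Let $I$ be a maximum independent set. Answer each edge $e$ with a pair $\{e,v\}$ such that $v\notin I$, and each vertex $v$ with $\{v\}$. This earns $1$ in every round until the learner reaches $z$. An element of $E\cup I$ gets marked only when the learner plays it, so the learner plays all $|E|+\alpha(G)$ of them before it reaches $z$.
\end{enumerate}
By Eq.~\eqref{eq:value}, $R^*=k$ if $\alpha(G)\ge r$, and $R^*\le k-1$ otherwise. The instance is built in polynomial time, and $n,m,k=O(|E|+|V|)$.
\end{proof}

The second assertion of Theorem~\ref{thm:informal} follows by taking $\epsilon=1/(2T)$. On these instances, a sequence with reward at least $(1-\epsilon)R^*$ earns more than $T-1$ exactly when $\alpha(G)\ge r$, and its reward can be computed by simulating the learner.

\begin{example}
Let $G$ be the path with edges $e=uv$ and $f=vw$, and let $r=2$, so that $T=4$. The table shows the play given by $I=\{u,w\}$, which earns $1$ in every round. The historical rewards of unmarked actions are in bold.
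\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|c|c|}
\hline
 & $h_e$ & $h_f$ & $h_u$ & $h_v$ & $h_w$ & $h_z$ & $y(t)$ & $x(t)$\\
\hline
$t=1$ & $\mathbf{0}$ & $\mathbf{0}$ & $\mathbf{0}$ & $\mathbf{0}$ & $\mathbf{0}$ & $\mathbf{0}$ & $e$ & $\{e,v\}$\\
\hline
$t=2$ & $0$ & $\mathbf{1}$ & $\mathbf{1}$ & $0$ & $\mathbf{1}$ & $\mathbf{1}$ & $f$ & $\{f,v\}$\\
\hline
$t=3$ & $1$ & $1$ & $\mathbf{2}$ & $0$ & $\mathbf{2}$ & $\mathbf{2}$ & $u$ & $\{u\}$\\
\hline
$t=4$ & $2$ & $2$ & $2$ & $1$ & $\mathbf{3}$ & $\mathbf{3}$ & $w$ & $\{w\}$\\
\hline
\end{tabular}
\end{center}
Opening with $\{e,u\}$ and $\{f,w\}$ also earns $1$ in each of the first two rounds. It leaves only one vertex unmarked, however, so the total is then at most $3$.
\end{example}

\subsection{Extensions}\label{sec:ext}

\paragraph{Tie-breaking.}
Ties can be removed from all rounds but the first. Replace $B[S,b_j]$ by
\[
\frac12\left(B[S,b_j]+\frac{m-j}{mT}\right)\in[0,1].
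\]
Up to the factor $\frac12$, this adds $(t-1)(m-j)/(mT)$ to the integer $h_{b_j}(t)$. For $2\le t\le T$, the added term lies in $[0,1)$ and strictly decreases with $j$. The action chosen in Definition~\ref{def:br} therefore becomes the unique maximizer.

\paragraph{Mixed strategies.}
Suppose that each $x(t)$ is a distribution, and that rewards and historical rewards are the corresponding expectations. In the game of Theorem~\ref{thm:main}, say that $x(t)$ marks the elements of every set in its support. An action still has historical reward $t-1$ if it is unmarked, and less otherwise. A round pays the optimizer at most $1$, and pays nothing unless it marks the learner's action. The proof of Eq.~\eqref{eq:value} thus applies unchanged.

\paragraph{A larger gap.}
For this last extension we use a consequence of the PCP theorem \citep{AS98}; see \citet{Zuc07} for a stronger form. Unless $\mathrm{P}=\mathrm{NP}$, there is no constant $c>0$ for which a polynomial-time algorithm can output, on every graph $G$, a number in $[c\,\alpha(G),\alpha(G)]$.

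\begin{proposition}\label{prop:gap}
Fix $\epsilon\in(0,1)$. Unless $\mathrm{P}=\mathrm{NP}$, no algorithm with running time polynomial in $n,m,T$ always finds a sequence of pure or rational mixed strategies with reward at least $R^*-(1-\epsilon)T$. This holds even if $A$ has entries in $\{0,1\}$ and $B[a,b]=1-A[a,b]$ for all $a,b$.
\end{proposition}

\begin{proof}
Let $G$ have $M\ge1$ edges; for edgeless graphs $\alpha(G)=|V|$. In the learner's list, replace each vertex by $M$ copies. The optimizer's action $\{e,v\}$ now consists of $e$ and all copies of $v$, and each copy has its own singleton. Define $A$ and $B$ as before.

Once all edges are marked, the vertices that still have an unmarked copy form an independent set. So every sequence, pure or mixed, earns at most $|E|+M\alpha(G)=M(1+\alpha(G))$. The pure strategy from the lower bound is paid for every edge and every copy of every vertex of $I$, as long as the game lasts. Hence
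\[
R^*=\min\{T,\ M(1+\alpha(G))\}.
\]
Run the supposed algorithm with $T=M(1+r)$ for each $r=1,\dots,|V|$, and let $U$ be the largest reward obtained. The run with $r=\alpha(G)$ has $R^*=T$, so
\[
\epsilon M(1+\alpha(G))\le U\le M(1+\alpha(G)).
\]
Since $\alpha(G)\ge1$, the number $U/(2M)$ lies in $[\frac{\epsilon}{2}\alpha(G),\alpha(G)]$. It was computed in polynomial time, so $\mathrm{P}=\mathrm{NP}$.
\end{proof}

\section{Conclusion and future directions}

Planning against Best Response is hard already when the learner does nothing more than play the first action that has never lost. In the game above, the optimizer must give up one endpoint of every edge and then collects the remaining vertices, which is the Independent Set problem.

The argument depends on the learner abandoning an action after a single loss, and Proposition~\ref{prop:gap} does not carry over to no-regret learners. Against them, repeating a minmax strategy is optimal up to $o(T)$ in any constant-sum game. It would be interesting to know whether the general-sum lower bounds of \citet{ADR25} and \citet{SV26} for such learners have proofs of comparable length.

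\begin{thebibliography}{11}

\bibitem[Ahmadi et~al.(2026)]{ABCD26}
S.~Ahmadi, A.~Blum, D.~Chakarov, and M.~Dutz.
\newblock On the power of deception in repeated games.
\newblock arXiv:2607.23049, 2026.

\bibitem[Arora and Safra(1998)]{AS98}
S.~Arora and S.~Safra.
\newblock Probabilistic checking of proofs: A new characterization of NP.
\newblock \emph{Journal of the ACM}, 45(1):70--122, 1998.

\bibitem[Assos et~al.(2024)]{ADD24}
A.~Assos, Y.~Dagan, and C.~Daskalakis.
\newblock Maximizing utility in multi-agent environments by anticipating the behavior of other learners.
\newblock In \emph{Advances in Neural Information Processing Systems 37}, 2024. arXiv:2407.04889.

\bibitem[Assos et~al.(2025)]{ADR25}
A.~Assos, Y.~Dagan, and N.~Rajaraman.
\newblock Computational intractability of strategizing against online learners.
\newblock In \emph{Conference on Learning Theory}, PMLR 291:169--199, 2025.

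\bibitem[Blum and Mansour(2007)]{BM07}
A.~Blum and Y.~Mansour.
\newblock Learning, regret minimization, and equilibria.
\newblock In \emph{Algorithmic Game Theory}, chapter~4. Cambridge University Press, 2007.

\bibitem[Braverman et~al.(2018)]{BMSW18}
M.~Braverman, J.~Mao, J.~Schneider, and S.~M. Weinberg.
\newblock Selling to a no-regret buyer.
\newblock In \emph{ACM Conference on Economics and Computation}, pages 523--538, 2018.

\bibitem[Deng et~al.(2019)]{DSS19}
Y.~Deng, J.~Schneider, and B.~Sivan.
\newblock Strategizing against no-regret learners.
\newblock In \emph{Advances in Neural Information Processing Systems 32}, 2019.

\bibitem[Karp(1972)]{Kar72}
R.~M. Karp.
\newblock Reducibility among combinatorial problems.
\newblock In \emph{Complexity of Computer Computations}, pages 85--103. Plenum Press, 1972.

\bibitem[Overman(2026)]{Ove26}
W.~Overman.
\newblock Planning against learning in rank-1 games.
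\newblock arXiv:2608.18067, 2026.

\bibitem[Su and Vlatakis-Gkaragkounis(2026)]{SV26}
Y.~Su and E.-V. Vlatakis-Gkaragkounis.
\newblock The complexity of strategizing against no-regret learners: Pure when it is easy, hard even when mixed.
\newblock arXiv:2610.36261, 2026.

\bibitem[Zuckerman(2007)]{Zuc07}
D.~Zuckerman.
\newblock Linear degree extractors and the inapproximability of Max Clique and Chromatic Number.
\newblock \emph{Theory of Computing}, 3(6):103--128, 2007.

\end{thebibliography}

\end{document}
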